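# The Coderivative Qualification Condition in Fully Convex Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coderivative qualification condition of optimistic bilevel programming allows a partially convex lower-level problem to have many solutions. We show that if the lower-level problem is fully convex, and feasible for all leader decisions near the reference one, then the same condition forces its solution to be unique for all nearby decisions. The solution has modulus of continuity $O(|\log r|^{-1/2})$, and $1/2$ is the best exponent valid in all dimensions. For one leader variable the modulus at the reference point satisfies the Dini condition, and it can exceed any prescribed Dini modulus. In particular, Hölder continuity may fail.

## 1 Introduction

In a bilevel program the leader selects $x\in X\subseteq\mathbb R^n$, and the follower answers with a point of
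$$S(x):=\operatorname{argmin}\{f(x,y): y\in K(x)\}\subseteq\mathbb R^m .$$
When the answer is not unique, the leader may evaluate the cost $F(x,y)$ at the best or at the worst point of $S(x)$. This gives the optimistic and the pessimistic problem. The first is usually studied in the form (BPO):
$$\min_{x,y}F(x,y)\quad\text{subject to}\quad x\in X,\ (x,y)\in\operatorname{gph}S .$$

Dempe, Dutta and Mordukhovich [3] treat two classes of lower-level problems by different methods. Let $f$ be twice continuously differentiable and let $\operatorname{gph}K$ be closed. The problem is *partially convex* if $f(x,\cdot)$ and $K(x)$ are convex for each $x$, and *fully convex* if $f$ and $\operatorname{gph}K$ are convex. In both cases $y\in S(x)$ means that
$$0\in\Phi(x,y):=\nabla_yf(x,y)+N_{K(x)}(y).$$
For the first class, optimality conditions at $(\bar x,\bar y)\in\operatorname{gph}S$ are obtained in [3] under the qualification condition
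$$(0,0,z)\in N_{\operatorname{gph}\Phi}(\bar x,\bar y,0)\ \Longrightarrow\ z=0. \tag{QC}$$
This is the hypothesis of [3, Theorem 3.4], rewritten through the diffeomorphism $(x,y,c)\mapsto(x,y,c-\nabla_yf(x,y))$. The hypotheses of [3, Theorems 3.3 and 3.5] also imply it. Conditions of this type were used earlier by Outrata [10], Ye [14], and Dutta and Dempe [5]. Their attraction is that they allow multiple responses. For instance, (QC) holds for $f(x,y)=xy$ and $K=[-1,1]$, where $S(0)=[-1,1]$.

For the second class, [3] turns to value functions and partial calmness. Since this class is contained in the first, one may ask what (QC) means for it. *Can a fully convex follower satisfy (QC) and still have more than one response?*

We prove that this is impossible when $\bar x\in\operatorname{int}\operatorname{dom}K$. The map $S$ is then single-valued near $\bar x$, and
$$|S(x)-S(x')|\le C\,\big|\log|x-x'|\big|^{-\beta_n},\qquad \beta_n:=\max\Big\{\frac12,\frac2{n+1}\Big\}. \tag{1}$$
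Thus the optimistic and pessimistic problems coincide locally. The logarithm in (1) cannot be avoided: the best exponent equals $1$ for $n=1$ and tends to $1/2$ as $n\to\infty$. We do not determine it for a fixed $n\ge2$.

The closest earlier results concern regularity in $y$ alone. By an argument going back to Kenderov [7], a metrically regular monotone map is strongly regular [4, Theorem 3G.5]. Aragón Artacho and Geoffroy [1] characterize this property of convex subdifferentials by quadratic growth. Parametric versions assume strong monotonicity or regularity with $x$ held fixed, and they give Hölder or Lipschitz solution maps; see Mordukhovich and Nghia [9], Smulansky, Hoheisel and Nghia [13], and the related work [2]. In contrast, (QC) expresses metric regularity of $\Phi$ jointly in $(x,y)$, so that a perturbation may be absorbed by moving $x$. Our examples are not Hölder continuous and hence lie outside that theory.

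The proof of the exponent $1/2$ adapts an idea from elliptic equations: a convex function that is flat along a segment may be forced to have too much curvature across it. This is the mechanism behind strict convexity for the planar Monge–Ampère inequality, due to Alexandrov and Heinz [6]; see Mooney [8] for a higher-dimensional relative.

Section 2 collects the tools. In Section 3 we prove uniqueness and (1), draw consequences for bilevel programs, and show that the interiority assumption is needed. Sections 4 and 5 establish sharpness for one and for many leader variables.

## 2 Tools from Variational Analysis

We write $B(z,r)$ for a closed Euclidean ball and $\mathbb B$ for the closed unit ball. The regular normal cone to a set is the polar of its contingent cone. The basic normal cone $N$ consists of the limits of regular normals at nearby points.

A set-valued map $\Psi$ is *metrically regular* at $(\bar z,0)\in\operatorname{gph}\Psi$ if there is $\kappa>0$ with the following property. Whenever $(z,c)\in\operatorname{gph}\Psi$ is near $(\bar z,0)$ and $c'$ is near $0$, there is $z'$ with $c'\in\Psi(z')$ and $|z'-z|\le\kappa|c'-c|$.

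**Theorem 2.1** (Mordukhovich; [12, Theorem 9.43]) *Let $\operatorname{gph}\Psi$ be locally closed at $(\bar z,0)$. Then $\Psi$ is metrically regular there if and only if $(0,\zeta)\in N_{\operatorname{gph}\Psi}(\bar z,0)$ implies $\zeta=0$.*

**Theorem 2.2** (Alexandrov; [12, Theorems 13.2 and 13.51]) *Let $u$ be a finite convex function on an open convex set. At almost every $z$ it has a second-order Taylor expansion with a symmetric positive semidefinite matrix $H(z)$, and*
$$\partial u(z+\zeta)\subseteq\nabla u(z)+H(z)\zeta+o(|\zeta|)\mathbb B .$$

Our sharpness examples are built from a convex function $g:\mathbb R^n\times\mathbb R\to\mathbb R$ through the lower-level problem
$$\min_{y=(s,\lambda)\in\mathbb R^2}\ \lambda\quad\text{subject to}\quad g(x,s)\le\lambda . \tag{2}$$
This problem is fully convex and satisfies the Slater condition for every $x$.

We call $g$ *$\kappa$-steep* at $z=(x,s)$ if, for every $c\in\partial_sg(z)$, the contingent cone to $\operatorname{gph}\partial_sg$ at $(z,c)$ contains vectors $(\zeta_+,1)$ and $(\zeta_-,-1)$ with $|\zeta_\pm|\le\kappa$. Taking limits of secants shows that either of the following conditions is sufficient.

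**(S1)** The function $g(x,\cdot)$ is strongly convex with modulus $1/\kappa$ near $s$.

**(S2)** The partial derivative $g_s$ exists and is continuous near $z$, and for both signs
$$\limsup_{x'\to x}\frac{\pm\big(g_s(x',s)-g_s(x,s)\big)}{|x'-x|}\ge\frac1\kappa .$$

**Lemma 2.1** *Let $0\in\partial_sg(0,0)$, and let $g$ be $\kappa$-steep at all points near the origin. Then problem (2) satisfies (QC) at $\bar x=0$, $\bar y=(0,g(0,0))$.*

**Proof:** Near the origin, every regular normal $(a,b)$ to the closed set $\operatorname{gph}\partial_sg$ satisfies $|b|\le\kappa|a|$. This inequality passes to basic normals, so $\partial_sg$ is metrically regular by Theorem 2.1.

For $c=(c_1,c_2)$ with $c_2<1$, the inclusion $c\in\Phi(x,s,\lambda)$ is equivalent to
$$\lambda=g(x,s),\qquad c_1/(1-c_2)\in\partial_sg(x,s).$$
Since $g$ is locally Lipschitz, $\Phi$ is metrically regular and has a locally closed graph. Theorem 2.1 gives (QC). □

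## 3 Fully convex lower-level problems

Smoothness of the objective is not needed for the main result. Let $h:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Put
$$D:=\{x:h(x,\cdot)\not\equiv+\infty\},\qquad \Phi:=\partial_yh,\qquad S(x):=\{y:0\in\Phi(x,y)\}.$$
The setting of Section 1 is recovered when $h$ is the sum of $f$ and the indicator function of $\operatorname{gph}K$. In that case $D=\operatorname{dom}K$.

**Theorem 3.1** *Let $\bar x\in\operatorname{int}D$, and let (QC) hold at $(\bar x,\bar y)\in\operatorname{gph}S$. Then there are a neighborhood $U$ of $\bar x$ and constants $C>0$, $\varepsilon_0\in(0,1)$ such that:*

*i) $S$ is single-valued on $U$. If $x\in U$, $0<\varepsilon\le\varepsilon_0$ and $h(x,y)\le\min h(x,\cdot)+\varepsilon$, then $|y-S(x)|\le C|\log\varepsilon|^{-\beta_n}$.*

*ii) Estimate (1) holds for all distinct $x,x'\in U$.*

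*iii) The function $\omega(r):=\sup\{|S(x)-\bar y|:|x-\bar x|\le r\}$ satisfies, for small $r_0>0$,*
$$\int_0^{r_0}\omega(r)^{(n+1)/2}\,\frac{dr}r<\infty .$$

**Proof:** *Step 1. Reduction to a finite function.* Consider the partial Moreau envelope
$$u(x,w):=\min_y\big\{h(x,y)+\tfrac12|y-w|^2\big\}.$$
It is finite and convex on $D\times\mathbb R^m$, and $u\le h$. For $x\in D$, the functions $u(x,\cdot)$ and $h(x,\cdot)$ have the same infimum and the same minimizers. The gradient $E:=\nabla_wu$ exists, is $1$-Lipschitz in $w$, and satisfies
$$c=E(x,w)\iff c\in\Phi(x,w-c).$$
Every subgradient of $u$ at $z$ has $w$-component $E(z)$. Hence $E$ is continuous on $\operatorname{int}D\times\mathbb R^m$.

The linear isomorphism $(x,y,c)\mapsto(x,y+c,c)$ carries $\operatorname{gph}\Phi$ onto $\operatorname{gph}E$ and preserves normals of the form $(0,0,\zeta)$. By (QC) and Theorem 2.1, $E$ is metrically regular at $(\bar z,0)$, where $\bar z:=(\bar x,\bar y)$.

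We can therefore fix $\delta\in(0,1]$ and $\kappa,L\ge1$ with two properties. First, $u$ is $L$-Lipschitz on $B(\bar z,4\delta)$. Second, for every $z$ in this ball, every unit vector $v\in\mathbb R^m$ and every $t\in(0,\delta]$, there is $z_t$ with
$$E(z_t)=E(z)+tv,\qquad |z_t-z|\le\kappa t. \tag{3}$$

*Step 2. Mollifications are strongly convex in $w$.* Let $z\in B(\bar z,4\delta)$ be a point as in Theorem 2.2, and write $H=H(z)$ and $\hat v=(0,v)$. From (3) we get $t=\langle H\hat v,z_t-z\rangle+o(t)$, so $|H\hat v|\ge1/\kappa$. Since $H^2\preceq(\operatorname{tr}H)H$, it follows that
$$\langle H\hat v,\hat v\rangle\operatorname{tr}H\ge\kappa^{-2}. \tag{4}$$

Take a smooth even probability density $\rho$ supported in $\mathbb B$. For $0<r\le\delta$ and $z\in B(\bar z,2\delta)$ put
$$u_r(z):=\int u(z+r\zeta)\rho(\zeta)\,d\zeta .$$
Fatou's lemma, applied to the nonnegative second difference quotients of $u$, gives
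$$\nabla^2u_r(z)\succeq\int H(z+r\zeta)\rho(\zeta)\,d\zeta .$$
By (4) and the Cauchy–Schwarz inequality, $\langle\nabla^2u_r\hat v,\hat v\rangle\,\Delta u_r\ge\kappa^{-2}$. On the other hand, $\Delta u_r\le r^{-1}L\int|\nabla\rho|$. Hence there is $a>0$, independent of $r$, $z$ and $v$, such that
$$\langle\nabla^2u_r(z)\hat v,\hat v\rangle\ge ar. \tag{5}$$

*Step 3. Summation over scales.* Take distinct points $(x,w),(x,w')\in B(\bar z,\delta)$ and write them as $z\pm2b$. Put
$$\Gamma:=u(z+2b)+u(z-2b)-2u(z),\qquad q(r):=\frac{u_r(z)-u(z)}r\in[0,L].$$
For $r\le\delta/2$, convexity gives
$$u(z\pm b+r\zeta)\le\tfrac12u(z+2r\zeta)+\tfrac12u(z\pm2b).$$
Integrating in $\zeta$, adding the two inequalities and using (5), we obtain
$$2u_r(z)+ar|b|^2\le u_r(z+b)+u_r(z-b)\le u_{2r}(z)+u(z)+\Gamma/2 .$$
Therefore
$$a|b|^2\le2\big(q(2r)-q(r)\big)+\frac{\Gamma}{2r}.$$
Summing over $r=2^{-j}\delta$, $j=1,\dots,J$, yields $Ja|b|^2\le2L+2^J\Gamma/\delta$. The choice $J=\lceil(2L+1)/(a|b|^2)\rceil$ gives $\Gamma\ge\delta2^{-J}$. Thus, for a constant $C_1$,
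$$u(x,w)+u(x,w')-2u\Big(x,\frac{w+w'}2\Big)\ge\exp\big(-C_1|w-w'|^{-2}\big). \tag{6}$$

*Step 4. Uniqueness.* Since $S(\bar x)$ is convex, (6) shows that $S(\bar x)=\{\bar y\}$. By continuity, there are a neighborhood $U\subseteq B(\bar x,\delta/2)$ and $\varepsilon_0\in(0,1)$ such that
$$u(x,w)>u(x,\bar y)+\varepsilon_0\quad\text{for }x\in U,\ |w-\bar y|=\delta/2 .$$
By convexity this extends to $|w-\bar y|\ge\delta/2$. So for $x\in U$ the minimum of $u(x,\cdot)$ is attained, and all $\varepsilon_0$-minimizers lie in $B(\bar y,\delta/2)$. By (6) the minimizer is unique.

For $0<\varepsilon\le\varepsilon_0$ define
$$d_x(\varepsilon):=\max\{|w-S(x)|:u(x,w)\le\min u(x,\cdot)+\varepsilon\}\le1 .$$
Applying (6) with $w'=S(x)$ gives
$$d_x(\varepsilon)\le C_1^{1/2}|\log\varepsilon|^{-1/2}. \tag{7}$$

*Step 5. A second estimate.* We claim that there are $j_0$ and $C_2$ such that
$$\sum_{j\ge j_0}d_x(2^{-j})^{(n+1)/2}\le C_2\quad\text{for all }x\in U. \tag{8}$$
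Fix $x\in U$. Translate so that $(x,S(x))$ is the origin and $u(0,0)=0$. Then $E(0,0)=0$. Put
$$\phi(\xi):=u(\xi,0),\qquad \phi^*(p):=\max_{|\xi|\le\delta}\{\langle p,\xi\rangle-\phi(\xi)\},\qquad P(\varepsilon):=\{p\in L\mathbb B:\phi^*(p)\le\varepsilon\}.$$
The sets $P(\varepsilon)$ are compact, convex and increasing in $\varepsilon$. They contain $\partial\phi(0)\ne\emptyset$.

Write $d=d_x(\varepsilon)$ and $\kappa':=4\kappa+\kappa^2$. The values $\varepsilon=2^{-j}$ with $d^2<9\kappa'\varepsilon$ contribute a bounded amount to (8). Suppose then that $d^2\ge9\kappa'\varepsilon$, and put
$$t:=3\varepsilon/d\le(\varepsilon/\kappa')^{1/2}.$$
We take $j_0$ so large that $\varepsilon\le2^{-j_0}$ ensures $\varepsilon\le\varepsilon_0$ and $2\kappa t<\delta$.

Choose a unit vector $v$ with $u(0,dv)\le\varepsilon$. By (3) there is $(\xi,w)$ of norm at most $\kappa t$ with $E(\xi,w)=tv$. Convexity of $u$ and the Lipschitz property of $E(\xi,\cdot)$ give
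$$\phi(2\xi)+\varepsilon\ge2u(\xi,dv/2)\ge2u(\xi,w)+td-2\kappa t^2,$$
$$\phi(\xi)\le u(\xi,w)+\kappa t^2+\tfrac12\kappa^2t^2 .$$
Hence $\phi(2\xi)-2\phi(\xi)\ge td-\varepsilon-\kappa't^2\ge\varepsilon$. Take $p\in\partial\phi(2\xi)$. Then $|p|\le L$ and
$$\mu:=\phi^*(p)=2\langle p,\xi\rangle-\phi(2\xi)\ge\phi(2\xi)-2\phi(\xi)\ge\varepsilon .$$

Let $p'$ be the projection of $p$ onto $P(\varepsilon/2)$. From $\varepsilon/2\ge2\langle p',\xi\rangle-\phi(2\xi)$ we get
$$|p-p'|\ge\frac{\mu-\varepsilon/2}{2\kappa t}.$$
By convexity of $\phi^*$, the point
$$p'':=p'+\frac{\varepsilon/2}{\mu-\varepsilon/2}\,(p-p')$$
belongs to $P(\varepsilon)$. Its distance from $P(\varepsilon/2)$ is $|p''-p'|\ge\varepsilon/(4\kappa t)=d/(12\kappa)$.

Consequently the ball $p''+\mathbb B$ has an open cap of height $d/(12\kappa)$ that misses $P(\varepsilon/2)+\mathbb B$. With a dimensional constant $c_n>0$, this gives
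$$\operatorname{vol}\big(P(\varepsilon)+\mathbb B\big)-\operatorname{vol}\big(P(\varepsilon/2)+\mathbb B\big)\ge c_n\Big(\frac d{12\kappa}\Big)^{(n+1)/2}.$$
The differences on the left are nonnegative for every $\varepsilon=2^{-j}$, and their sum is at most $\operatorname{vol}((L+1)\mathbb B)$. This proves (8).

*Step 6. Conclusion.* Since $d_x$ is nondecreasing, (8) implies $d_x(\varepsilon)\le C|\log\varepsilon|^{-2/(n+1)}$ for small $\varepsilon$, uniformly in $x\in U$. Together with (7) and $u\le h$, this gives i).

For $x,x'\in U$, the point $S(x')$ is a $2L|x-x'|$-minimizer of $u(x,\cdot)$. After shrinking $U$ we therefore have
$$|S(x)-S(x')|\le d_x(2L|x-x'|).$$
This proves ii). With $x=\bar x$ and (8), it also proves iii). □

We now return to the setting of Section 1.

**Corollary 3.1** *Let the lower-level problem be fully convex, let $\bar x\in X\cap\operatorname{int}\operatorname{dom}K$, and let (QC) hold at $(\bar x,\bar y)\in\operatorname{gph}S$. Then $S$ is inner semicontinuous at all nearby points of its graph, and the following are equivalent:*

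*i) $(\bar x,\bar y)$ is a local solution of (BPO);*

*ii) $\bar x$ is a local solution of the optimistic problem;*

*iii) $\bar x$ is a local solution of the pessimistic problem.*

**Proof:** The map $S$ is single-valued and continuous near $\bar x$. Hence each statement says that $\bar x$ locally minimizes $F(x,S(x))$ over $X$. □

The failure of (QC) for linear lower-level problems is the reason given in [3] for passing to partial calmness. The next result says exactly when this failure occurs at interior points.

**Corollary 3.2** *Let $f$ be linear and $\operatorname{gph}K$ be a convex polyhedron. Let $\bar x\in\operatorname{int}\operatorname{dom}K$ and $\bar y\in S(\bar x)$. Then (QC) holds at $(\bar x,\bar y)$ if and only if $S$ is single-valued near $\bar x$.*

**Proof:** Necessity follows from Theorem 3.1. Conversely, uniqueness in a linear program means that the constant vector $-\nabla_yf$ lies in the interior of $N_{K(x)}(S(x))$. Only finitely many such cones occur. Hence, for all small $c$ and all $x$ near $\bar x$, the point $S(x)$ is the only solution of $c\in\Phi(x,\cdot)$. Locally, then, $\operatorname{gph}\Phi=\operatorname{gph}S\times\mathbb R^m$, which gives (QC). □

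**Example 3.1** The interiority assumption cannot be dropped. For $x\in\mathbb R^2$ consider the fully convex problem
$$\min_{s,\lambda}\ \lambda\quad\text{subject to}\quad\begin{pmatrix}1&x_1&s\\x_1&x_2&\lambda\\s&\lambda&1\end{pmatrix}\succeq0 .$$
Here $\operatorname{dom}K=\{x:x_2\ge x_1^2\}$ and $S(0)=[-1,1]\times\{0\}$. Put $a:=x_2-x_1^2$. By the Schur complement, for $|s|<1$ and $c_2<1$ the inclusion $c\in\Phi(x,s,\lambda)$ reads
$$a\ge0,\qquad\lambda=x_1s-\sqrt{a(1-s^2)},\qquad\frac{c_1}{1-c_2}=x_1+s\sqrt{\frac a{1-s^2}} .$$
Thus $\operatorname{gph}\Phi$ is locally closed at the origin. A change of $c$ can be absorbed by shifting $x_1$ with $s$ and $a$ fixed, and $x_2$ and $\lambda$ then change in a Lipschitz manner. By Theorem 2.1, (QC) holds at the origin.

**Remark 3.1** If $K$ does not depend on $x$, the situation is much simpler. Put $Q=\nabla^2_{yy}f(\bar x,\bar y)$, and let $(Qz,z)$ be a basic normal to $\operatorname{gph}N_K$ at $(\bar y,-\nabla_yf(\bar x,\bar y))$. Maximal monotonicity gives $\langle Qz,z\rangle\le0$ by [11, Theorem 2.1]. Full convexity then places $(0,z)$ in the kernel of $\nabla^2f(\bar x,\bar y)$, and (QC) yields $z=0$.

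So $\Phi(\bar x,\cdot)$ is itself metrically regular, and $S$ is locally Lipschitz by [4, Theorems 3G.4 and 3G.5]. The next two sections show that this conclusion fails for moving constraints.

## 4 Problems with one leader variable

For $n=1$, Theorem 3.1 iii) says that $\omega$ satisfies the Dini condition. No better upper bound is possible.

**Theorem 4.1** *Let $\omega_0:(0,1]\to(0,\infty)$ be nondecreasing with $\int_0^1\omega_0(r)\,dr/r<\infty$. There is a continuously differentiable convex function $g:\mathbb R^2\to\mathbb R$ such that problem (2) satisfies (QC) at the origin and*
$$|S(x)-S(0)|\ge\omega_0(|x|)\quad\text{for all small }x\ne0 .$$

**Proof:** Put $r_j:=4^{-j}$, $\ell_0:=\omega_0(1)$ and $\ell_{j+1}:=\max\{\omega_0(r_{j+1}),\ell_j/2\}$. Then
$$\ell_j\ge\omega_0(r_j),\qquad1\le\ell_j/\ell_{j+1}\le2,\qquad\sum_j\ell_j\le2\sum_j\omega_0(r_j)<\infty .$$
Take a smooth even convex function $\phi$ with bounded derivative such that $\phi=0$ on $[-1,1]$ and $\phi''\ge1$ on $[2,38]$. Define
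$$g(x,s):=\sum_{j\ge0}r_j\ell_j\,\phi(\tau_j),\qquad\tau_j:=\frac x{r_j}+\frac s{\ell_j}.$$
All terms vanish at the origin, and the differentiated series converge uniformly. So $g$ is convex and continuously differentiable, with
$$g_s=\sum_jr_j\phi'(\tau_j).$$
Each term of this sum is nondecreasing in $x$, with derivative $\phi''(\tau_j)$.

We first verify steepness. Let $(x,s)\ne0$ be so small that $|\tau_0|,|\tau_1|\le2$. Since $\ell_j\to0$ and $1/\ell_j\le2^j/\ell_0$, we have $|\tau_j|\to\infty$. Let $j+1$ be the first index with $|\tau_{j+1}|>2$. With $b_i:=s/\ell_i$ one has
$$\tau_{i+1}=4\tau_i-(4-\ell_i/\ell_{i+1})\,b_i .$$
The case $i=j-1$ gives $|b_{j-1}|\le5$, and hence $|b_j|\le10$. The case $i=j$ then gives $|\tau_{j+1}|\le38$. Thus $\phi''(\tau_{j+1})\ge1$, and (S2) holds at $(x,s)$ with $\kappa=1$.

To treat the origin, let $x>0$ be small and choose $j$ with $3\le x/r_j<12$. Then $g_s(x,0)\ge r_j\phi'(3)\ge x/12$. Since $g_s$ is odd, (S2) holds at the origin with $\kappa=12$. Lemma 2.1 gives (QC). By Theorem 3.1, $S$ is single-valued near $0$, and $S(0)=0$.

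Now let $r_{k+1}<x\le r_k$ and $s=-\ell_k$. For $j\le k$ we have $\tau_j\ge-1$. For $j=k+i$ with $i\ge1$ we have $\tau_j>4^{i-1}-2^i\ge-1$. Hence all terms of $g_s(x,-\ell_k)$ are nonnegative, and those with large $j$ are positive. The minimizer of $g(x,\cdot)$ is therefore smaller than $-\ell_k\le-\omega_0(x)$. The case $x<0$ follows by symmetry. □

The functions $\omega_0(r)=(1-\log r)^{-\beta}$ with $\beta>1$ show that the exponent $\beta_1=1$ in (1) cannot be increased. Adding unused leader variables shows that Hölder continuity can fail for every $n$.

## 5 Problems with many leader variables

**Theorem 5.1** *Let $k\ge1$ be an integer and let $n\ge4k(2k+3)+2$. There is a convex function $g:\mathbb R^n\times\mathbb R\to\mathbb R$ such that problem (2) satisfies (QC) at the origin and*
$$\limsup_{x,x'\to0,\ x\ne x'}|S(x)-S(x')|\,\big|\log|x-x'|\big|^{\beta}=\infty\quad\text{for every }\ \beta>\frac{k+3}{2k+3}.$$

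Together with Theorem 3.1, this places the best exponent in (1) between $1/2$ and $1/2+O(n^{-1/2})$.

The construction rests on a function that can be increased at a fixed rate from every point, although it is small away from a system of thin ridges. Each ridge leads to a higher one. The ridges change direction from one scale to the next, so that the curvature needed for joint convexity does not accumulate in any one direction.

Fix $k$ and put $d:=2k+3$. For a large integer $M$ set
$$\eta:=1/M,\qquad\ell:=\eta^{k+3},\qquad N:=M^d,\qquad t_*:=e^{-N}.$$
In this section, $c$ and $C$ denote positive constants that depend only on $k$.

**Lemma 5.1** *For all large $M$ there are continuous functions $A>0$ and $b$ on the ball $|x|\le1/3$ of $\mathbb R^{1+2dk}$ such that:*

*i) $\psi(x,s):=b(x)+\ell A(x)e^{s/\ell}$ is convex and $C$-Lipschitz for $|x|\le1/3$, $|s|\le2\ell$;*

*ii) $\limsup_{x'\to x}\big(A(x')-A(x)\big)/|x'-x|\ge c$ whenever $|x|<1/3$;*

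*iii) $A(x^*)=eA(0)$ for some $x^*$ with $|x^*|\le Ct_*$.*

**Proof:** *Step 1. The ridges.* Regard $\mathbb C^d$ as $\mathbb R^{2d}$. We first work on the convex set
$$\Omega:=\{(t,\xi)\in\mathbb R\times(\mathbb C^d)^k:\ t_*\le t\le1,\ |\xi_i|\le t\ \text{ for }i=1,\dots,k\}.$$
Write $\theta_i:=\xi_i/t\in\mathbb B$ and $\tau:=-\log t\in[0,N]$. The curve
$$\gamma(\tau):=M\big(\exp(2\pi\sqrt{-1}\,\tau/M^l)\big)_{l=1}^d$$
satisfies $|\gamma|=M\sqrt d$ and $|\gamma'|,|\gamma''|\le C$.

For integers $0\le j<j'<N$, write $j'-j=M^{l-1}j''$, where $1\le l\le d$ and $M$ does not divide $j''$. The $l$-th coordinate shows that
$$|\gamma(j)-\gamma(j')|\ge2M\sin(\pi/M)\ge4 .$$

For $i=1,\dots,k$ put $w_i:=\eta^{i+1}$. Let $Z_i$ be a maximal $3\sqrt d\,\eta^i$-separated subset of $(1-3\sqrt d\,\eta^i)\mathbb B$. For $\zeta=(\zeta_1,\dots,\zeta_k)\in Z_1\times\dots\times Z_k$ define
$$v_i:=\frac{\theta_i-\zeta_i}{w_i}-\gamma(\tau),\qquad v_0:=v_{k+1}:=0 .$$
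These choices have three consequences.

(a) The points $a/w_i+\gamma(j)$, indexed by $a\in Z_i$ and integers $0\le j<N$, are at mutual distance at least $1$.

(b) At every point of $\Omega$, some $\zeta_i\in Z_i$ gives $|v_i|\le7\sqrt d\,M$.

(c) If $|v_i|\le1$, then $|\theta_i|<1$.

Write $[v]:=(1+|v|^2)^{1/2}$. The gradient and Hessian of this function have norm at most $1$. Set
$$A_\zeta(t,\xi):=t\sum_{i=0}^k\eta^i\exp\big(-\eta[v_i]-[v_{i+1}]\big),\qquad\tilde A:=\max_\zeta A_\zeta .$$

*Step 2. The defect of convexity.* Fix $\zeta$ and write $\ell A_\zeta e^{s/\ell}=\sum_{i=0}^kg_i$, following the terms of $A_\zeta$. We differentiate along an arbitrary line segment in $\Omega\times[-2\ell,2\ell]$. With $p:=\dot t/t$ we have
$$\dot\tau=-p,\qquad\ddot\tau=p^2,\qquad\ddot\theta=-2p\dot\theta .$$
Consequently, for $1\le i\le k$,
$$\big|[v_i]''\big|\le|\dot v_i|^2+|\ddot v_i|\le C\big(p^2+|\dot\theta|^2/w_i^2\big).$$
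Now $g_i''\ge g_i(\log g_i)''$, and the term $s/\ell$ in $\log g_i$ is affine. Moreover, $\ell\eta^i\le w_{i+1}^2$ for $i<k$, and $\ell\eta^k=1/N\le w_k^2$. It follows that
$$\big(\ell A_\zeta e^{s/\ell}\big)''\ge-Ct\Big(|\dot\theta|^2+\frac{p^2}N+p^2\sum_{i=1}^kw_i^2e^{-[v_i]}\Big). \tag{9}$$

*Step 3. Compensation.* The function $b_0:=|\xi|^2/t+(t\log t)/N$ satisfies
$$b_0''=2t|\dot\theta|^2+tp^2/N. \tag{10}$$
For $1\le i\le k$ put
$$b_i:=w_i^2\sum_{a\in Z_i}\sum_{j=0}^{N-1}\sigma_j(t)\,\rho_{aj}(\theta_i),$$
where
$$\sigma_j(t):=\frac{t^2}{t+e^{-j}},\qquad\rho_{aj}(\theta_i):=\exp\Big(-\Big[\frac{\theta_i-a}{w_i}-\gamma(j)\Big]\Big).$$
By (a), $\sum_{a,j}\rho_{aj}\le C$.

Consider one product $\sigma\rho$, and let $\chi:=e^{-j}/(t+e^{-j})$. We have
$$t^2\sigma_{tt}=2\sigma\chi^2,\qquad t\sigma_t-\sigma=\sigma\chi,\qquad|\nabla\rho|\le\rho/w_i,\qquad\nabla^2\rho\succeq-(\rho/w_i^2)I .$$
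Hence
$$(\sigma\rho)''=\sigma\big(2\chi^2p^2\rho+2\chi p\langle\nabla\rho,\dot\theta_i\rangle+\langle\nabla^2\rho\,\dot\theta_i,\dot\theta_i\rangle\big)\ge\sigma\rho\big(\chi^2p^2-2|\dot\theta|^2/w_i^2\big).$$
In the sum, keep the positive contribution only for $a=\zeta_i$ and one index $j$ with $|j-\tau|\le1$. For this term, $\sigma\ge ct$, $\chi\ge c$ and $\rho\ge ce^{-[v_i]}$. Since every $\sigma_j\le t$, we obtain
$$b_i''\ge ct\,w_i^2e^{-[v_i]}p^2-Ct|\dot\theta|^2 . \tag{11}$$

The functions $b_i$ do not depend on $\zeta$. By (9)–(11), we can choose first $C'$ and then $C''$, depending only on $k$, so that the function $\tilde b:=C'\sum_{i=1}^kb_i+C''b_0$ makes $\tilde b+\ell A_\zeta e^{s/\ell}$ convex for every $\zeta$. The maximum $\tilde b+\ell\tilde Ae^{s/\ell}$ is then convex too.

This maximum is also $C$-Lipschitz. Indeed, at unit speed $|p|,|\dot\theta|\le C/t$. Since $g_i\le Ct\ell$ and $\ell\le w_k$,
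$$|g_i'|\le Cg_i\Big(\frac1\ell+\frac1{tw_k}\Big)\le C .$$
Next, $|b_0'|\le C$ because $|\log t|\le N$. Finally, $|b_i'|\le Cw_i\sum_{a,j}\rho_{aj}\le C$ for $i\ge1$. After adding $Ct$ to $\tilde b$, we may assume that $\tilde b+\ell\tilde Ae^{s/\ell}$ is nondecreasing in $t$.

For $x=(x_0,\xi)$ with $|x|\le1/3$ put
$$T(x):=|x_0|+\max\{t_*,|\xi_1|,\dots,|\xi_k|\},$$
$$A(x):=\tilde A(T(x),\xi),\qquad b(x):=\tilde b(T(x),\xi).$$
The function $T$ is convex and $2$-Lipschitz, with $T(x)<1$ and $(T(x),\xi)\in\Omega$. By the monotonicity in $t$, assertion i) follows.

*Step 4. Ascent.* Fix $x$ with $|x|<1/3$. At $(t,\xi)=(T(x),\xi)$ choose each $\zeta_i$ to minimize $|v_i|$. Then $\tilde A=A_\zeta$ at this point, and $\eta[v_i]\le C$ by (b). We find a short curve in $\Omega$, starting at $(t,\xi)$ and of speed at most $C$, along which $A_\zeta$ has initial derivative at least $c$.

Suppose first that some $|v_i|>1$, and take the largest such $i$. Then $|v_{i+1}|\le1$. Move $\xi_i$ at unit speed straight toward the point where $v_i=0$. By (c), this motion stays in $\Omega$. The quantity $[v_i]$ decreases at rate at least $1/(\sqrt2\,tw_i)$. No term of $A_\zeta$ decreases, and the $i$-th term increases at rate at least
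$$\frac{t\eta^{i+1}}{\sqrt2\,tw_i}\exp\big(-\eta[v_i]-[v_{i+1}]\big)\ge c .$$

Suppose next that all $|v_i|\le1$. Increase $t$ at unit speed and keep all $v_i$ fixed. By (c), this motion stays in $\Omega$ for a short time. The velocities $\dot\xi_i=\theta_i-w_i\gamma'(\tau)$ are bounded, and $A_\zeta$ increases at the rate $A_\zeta/t\ge e^{-3}$.

In both cases, lift the curve by setting
$$x_0=\pm\big(t-\max\{t_*,|\xi_1|,\dots,|\xi_k|\}\big),$$
with a sign that agrees with the initial point. This lifting is $C$-Lipschitz. Since $\tilde A\ge A_\zeta$, assertion ii) follows.

Finally, $A(0)\le2t_*$. At a point of $\Omega$ with $t=2e^4t_*$ and all $v_i=0$, we have $\tilde A\ge e^{-3}t\ge eA(0)$. The lift of this point has norm at most $Ct_*$. The intermediate value theorem gives iii). □

**Proof of Theorem 5.1:** Unused leader variables do not affect steepness, so we may assume that $n=2(1+2dk)$. Write $z=(x^1,x^2,s)$ with $x^1,x^2\in\mathbb R^{1+2dk}$.

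*Step 1. One building block.* The function
$$\psi(x^1,s)+\psi(x^2,-s)-2\psi(0,0)$$
is convex and $C$-Lipschitz for $|x^1|,|x^2|\le1/3$ and $|s|\le2\ell$. Infimal convolution with $C|\cdot|$ extends it to a convex $C$-Lipschitz function $G_0$ on $\mathbb R^{n+1}$. Put
$$G(z):=G_0(z)+(|s|-\ell)_+^2+\big(|z|^2-\tfrac1{64}\big)_+^2 .$$
This function is convex. On the ball $|z|\le1/4$ we have $|G|\le C_0$, where $C_0\ge1$ does not depend on $M$.

If $|s|>\ell$ or $|z|>1/7$, then (S1) holds at $z$ with an absolute constant. If $|s|\le\ell$ and $|z|\le1/4$, then $G_s$ exists and is continuous near $z$, and
$$G_s=A(x^1)e^{s/\ell}-A(x^2)e^{-s/\ell}+4s\big(|z|^2-\tfrac1{64}\big)_+ . \tag{12}$$
The last term is locally $C\ell$-Lipschitz in $(x^1,x^2)$. By Lemma 5.1 ii), we can increase $G_s$ at a fixed rate by moving $x^1$, and decrease it at a fixed rate by moving $x^2$. So (S2) holds with a constant independent of $M$, once $M$ is large.

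Put $\Lambda:=100C_0$ and define
$$\hat G_M(z):=\begin{cases}\max\{G(z)+4C_0,\ \Lambda|z|^2\},&|z|\le1/4,\\ \Lambda|z|^2,&|z|>1/4.\end{cases}$$
The first entry of the maximum is strictly larger for $|z|\le1/6$, and the second is strictly larger near $|z|=1/4$. Thus $\hat G_M$ is convex. For $|z|>1/6$ it satisfies (S1), because a maximum of strongly convex functions is strongly convex. Hence $\hat G_M$ is $\kappa$-steep everywhere, with $\kappa$ independent of $M$.

By (12) and Lemma 5.1 iii), for large $M$ the derivative of $\hat G_M$ in $s$ vanishes at the origin and at
$$z_M:=(0,x^*,\ell/2).$$

*Step 2. Assembly.* For all large integers $\nu$ put $M_\nu:=2^{\nu^2}$ and $r_\nu:=2^{-\nu}$. Let $a_\nu$ be $r_\nu$ times a fixed unit vector with zero $s$-component. Define
$$H_\nu(z):=r_\nu^2\,\hat G_{M_\nu}\Big(\frac{z-a_\nu}{r_\nu}\Big)+\Lambda\big(2\langle z,a_\nu\rangle-|a_\nu|^2\big),\qquad g:=\sup_\nu H_\nu .$$
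Each $H_\nu$ is convex. It is also $\kappa$-steep, since $\operatorname{gph}\partial_sH_\nu$ is a dilated translate of $\operatorname{gph}\partial_s\hat G_{M_\nu}$.

Moreover, $H_\nu(z)\ge\Lambda|z|^2$, with equality outside $B(a_\nu,r_\nu/4)$. These balls are disjoint, miss the $s$-axis, and accumulate only at the origin. Therefore $g$ is finite and convex, and it agrees with a single $H_\nu$ near each nonzero point. At the origin (S1) holds, because $g(0,s)=\Lambda s^2$. Lemma 2.1 gives (QC), and Theorem 3.1 shows that $S$ is single-valued near $0$.

The derivative $g_s$ vanishes at $a_\nu$ and at $a_\nu+r_\nu z_{M_\nu}$. The leader components $x_\nu\ne x_\nu'$ of these two points tend to $0$, and
$$|x_\nu-x'_\nu|\le C\exp\big(-M_\nu^{2k+3}\big),\qquad|S(x_\nu)-S(x'_\nu)|\ge\tfrac12r_\nu M_\nu^{-(k+3)} .$$
For large $\nu$ it follows that
$$|S(x_\nu)-S(x'_\nu)|\,\big|\log|x_\nu-x'_\nu|\big|^\beta\ge2^{-\nu-1-\beta}M_\nu^{\beta(2k+3)-(k+3)} .$$
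The right-hand side tends to infinity whenever $\beta>(k+3)/(2k+3)$. □
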